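# The price of projection in decentralized constrained nonlinear estimation over noisy communication links

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized nonlinear estimation; Boundary parameter; Unbalanced graph; Communication noise; Cover time

**Abstract.** This paper asks whether the projection in the consensus+innovation algorithm pays off when the unknown parameter lies on the boundary of the constraint set. We consider a box constraint, a fixed strongly connected digraph, monotone and jointly observable measurements, independent noises, and regular gains decaying more slowly than $1/k$. The limit of the normalized error is compared with the Gaussian limit obtained when the constraint is inactive. For a boundary coordinate that the sensors do not mix with the others, we prove that the projection helps no agent, and we determine the largest mean square error among the agents up to absolute constants. The projection multiplies this error by at most $20\log(e/\mu_*)$, where $\mu_*$ is the smallest entry of the normalized left null vector of the Laplacian. This order is sharp: the worst factor is of order $\log N$ for balanced graphs with $N$ agents, and is unbounded for unbalanced graphs with two agents. For equal-neighbour weights, weak sensing and dominant link noise, the order of the factor is determined by the cover time of the graph. If the sensors mix the coordinates, the loss can be of order $N$.

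## 1. Introduction

In decentralized estimation, each agent combines its own measurements with the estimates of its neighbours, and the accuracy of such schemes has been studied extensively. Kar et al. [11] proved asymptotic normality of linear consensus+innovations estimators with imperfect communication. Sahu et al. [14] added a projection onto a convex parameter set and proved asymptotic normality for nonlinear measurements and an interior parameter. Heavy-tailed noises are treated in [1]. Jadbabaie and Olshevsky [10] expressed the steady-state disagreement of noisy reversible consensus through hitting times. Wang and Guo [16] proved convergence of the projected algorithm over noisy links without requiring a balanced graph. For centralized stochastic approximation with a limit point on the boundary, Gaussian limits are obtained in [5,8] under strict complementarity, and Buche and Kushner [4] obtained reflected diffusions as limits.

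However, these works do not tell us what the projection does to the accuracy of a network. At an interior parameter it leaves the limit law unchanged. At a boundary parameter strict complementarity fails, because the mean innovation vanishes at the true value. The question arises in [16] itself: the parameter is assumed to be interior there, but the one used in the simulation has two coordinates on the boundary. One might expect a correct and tight constraint to reduce the error. We show that the opposite happens. Each agent clips its own noise on one side, and the consensus term accumulates these one-sided corrections into a bias.

The mechanism is known in statistical physics as entropic repulsion. It was analyzed for the lattice free field in [2], and for lattice dynamics above a wall in [6,9]. Those results concern translation-invariant lattice models, whereas here the weights, sensors and noise levels are arbitrary and the dynamics is in general not reversible. Compared with [4,6,9,16], our contributions for a box constraint and a fixed strongly connected digraph are as follows.

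- For a boundary coordinate that the sensors do not mix with others, the projection improves the limiting error of no agent. The worst agent's error is equivalent, up to absolute constants, to a Gaussian supremum along a killed random walk.
- In this case the worst possible loss is of order $\log(e/\mu_*)$. The upper bound involves no spectral gap, sensor strength or noise level. With equal-neighbour weights, weak sensing and dominant link noise, the loss is expressed by the cover time.
- With sensors that mix the coordinates, the loss can be of order $N$, even on a complete graph and at a flat face of the box.

Section 2 formulates the problem. Sections 3 and 4 state the results for general digraphs and for equal-neighbour weights, and Section 5 contains the proofs. Section 6 treats sensors that mix coordinates, and Section 7 concludes.

## 2. Problem formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a fixed strongly connected digraph. The weight of the link from $j$ to $i$ is $a_{ij}\ge0$, with $a_{ii}=0$, and the Laplacian is $\mathcal L=\operatorname{diag}(\sum_j a_{ij})-[a_{ij}]$. Let $\mu$ be the positive vector with $\mu^T\mathcal L=0$ and $\sum_i\mu_i=1$, and let $\mu_*=\min_i\mu_i$. Then $\mu_*\le1/N$, with equality exactly when the graph is balanced.

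Agent $i$ observes $z_i(k)=f_i(\theta)+v_i(k)$, where $\theta\in\Theta\subset\mathbb R^n$. With $H_{i,x}$ the Jacobian of $f_i$ at $x$ and $w_{ji}(k)$ the link noise, the algorithm of [16] is

$$
x_i(k+1)=\mathcal P_\Theta\Big[x_i(k)+c(k)\sum_j a_{ij}\big(x_j(k)+w_{ji}(k)-x_i(k)\big)+c(k)H_{i,x_i(k)}^T\big(z_i(k)-f_i(x_i(k))\big)\Big]. \tag{1}
$$

The initial estimates are fixed points of $\Theta$. We write $e(k)$ for the stacked errors $x_i(k)-\theta$.

**Assumption 1.** $\Theta$ is a product of closed intervals of positive length.

Let $\mathcal S$ be the set of coordinates $s$ for which $\theta_s$ is an endpoint of its interval. After reversing axes, we may take these to be lower endpoints.

**Assumption 2.** Each $f_i$ is continuously differentiable on $\Theta$ with bounded Jacobian. There are positive semidefinite matrices $W_i$ with positive definite sum such that

$$
(x-y)^TW_i(x-y)\le(x-y)^TH_{i,x}^T[f_i(x)-f_i(y)],\qquad x,y\in\Theta .
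$$

**Assumption 3.** The vectors $v_i(k)$ and $w_{ji}(k)$ are all mutually independent and centered, with uniformly bounded fourth moments. Their covariances $R_i$ and $R_{ji}$ do not depend on $k$, and each $R_{ji}$ is positive definite.

**Assumption 4.** $c(k)>0$, $c(k)\to0$ and $1/c(k+1)-1/c(k)\to0$.

**Remark 1.** The inequality in Assumption 2 is the monotonicity condition of [16]. Assumption 4 implies $\sum_kc(k)=\infty$. It admits $c(k)=(k+1)^{-\gamma}$ for $0<\gamma<1$, but not $\gamma=1$.

Put

$$
J_i=H_{i,\theta}^TH_{i,\theta},\qquad Q_i=H_{i,\theta}^TR_iH_{i,\theta}+\sum_ja_{ij}^2R_{ji},\qquad \mathcal X=\mathcal L\otimes I_n+\operatorname{diag}(J_i).
$$

Let $\mathbf B$ be a two-sided Brownian motion with covariance rate $\mathcal Q=\operatorname{diag}(Q_i)$, and consider

$$
d\boldsymbol\xi=-\mathcal X\boldsymbol\xi\,dt+d\mathbf B+d\boldsymbol\ell,\qquad d\boldsymbol\eta=-\mathcal X\boldsymbol\eta\,dt+d\mathbf B. \tag{2}
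$$

For $s\in\mathcal S$, we require that $\boldsymbol\xi_{i,s}\ge0$ and that $\boldsymbol\ell_{i,s}$ be continuous, nondecreasing, and increase only when $\boldsymbol\xi_{i,s}=0$. The other components of $\boldsymbol\ell$ vanish.

The next proposition is a network version of the limit theorem of Buche and Kushner [4]. We prove it in Section 5 for completeness.

**Proposition 2.1.** *Under Assumptions 1–4, each equation in (2) has a stationary solution, unique in law. Moreover, $e(k)/\sqrt{c(k)}$ converges to $\boldsymbol\xi(0)$ in distribution, and its first and second moments converge.*

From now on $\boldsymbol\xi$ and $\boldsymbol\eta$ are the stationary solutions. If Assumption 2 also holds on a larger box with $\theta$ in its interior, then running (1) on that box gives the Gaussian limit $\boldsymbol\eta(0)$. Our problem is to compare $\boldsymbol\xi$ with $\boldsymbol\eta$.

## 3. Case of general digraphs

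In this section and the next, we fix a coordinate $s\in\mathcal S$ that the sensors do not mix with the others.

**Assumption 5.** The $s$-th coordinate vector is an eigenvector of every $J_i$. Its eigenvalue is denoted by $h_i$.

This holds whenever each scalar measurement depends on a single coordinate, as in both measurement models used as examples in [16]. The $s$-th coordinates of (2) then form closed systems in $\mathbb R^N$:

$$
d\xi=-X\xi\,dt+dB+d\ell,\quad \xi\ge0,\qquad d\eta=-X\eta\,dt+dB. \tag{3}
$$

Here $X=\mathcal L+\operatorname{diag}(h_i)$, and the $B_i$ are independent with variance rates $q_i=(Q_i)_{ss}>0$. Define

$$
M_\partial=\max_i\mathbb E\xi_i(0)^2,\qquad M_\circ=\max_i\mathbb E\eta_i(0)^2,\qquad \kappa=M_\partial/M_\circ .
$$

We call $\kappa$ the *price of projection*.

Let $S_t$ be a random walk, independent of $B$, that jumps from $i$ to $j$ at rate $a_{ij}$ and is killed at $i$ at rate $h_i$. Its transition matrix is $e^{-tX}$, and its lifetime is denoted by $\zeta$. The walk traces an estimate back to the measurement from which it came. Set

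$$
U=\sup_{0\le t<\zeta}\big(-\eta_{S_t}(-t)\big)^+,\qquad \Gamma=\max_i\mathbb E[U^2\mid S_0=i].
$$

The quantity $\Gamma$ involves only the walk and the unconstrained Gaussian process. The following two theorems are proved in Section 5.

**Theorem 3.1.** *Under Assumptions 1–5:*

*(i) $\mathbb P(\xi_i(0)>r)\ge\mathbb P(|\eta_i(0)|>r)$ for every agent $i$ and every $r\ge0$. In particular, $\kappa\ge1$.*

*(ii) $\Gamma/109\le M_\partial\le6\Gamma$.*

**Theorem 3.2.** *Under Assumptions 1–5,*

$$
\kappa\le20\log(e/\mu_*). \tag{4}
$$

*The order is sharp. There is an absolute constant $c_0>0$ such that, within these assumptions,*

*(a) for each $N\ge2$, some balanced network of $N$ agents has $\kappa\ge c_0\log(eN)$;*

*(b) for each value of $\mu_*\in(0,1/2]$, some network of two agents has $\kappa\ge c_0\log(e/\mu_*)$.*

**Remark 2.** Bounding $U$ by a supremum over all agents and the whole lifetime introduces the ratio of the fastest rate in the network to the slowest. This ratio can be arbitrarily large even for a balanced graph of fixed size. Its absence from (4) is due to Lemma 5.4 below, which shows that an agent to which the walk keeps returning must have a slowly varying error.

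**Example 1.** Let $N=n=2$, $a_{12}=\varepsilon\in(0,1]$, $a_{21}=1$, $f_1(x)=\varepsilon x_1$ and $f_2(x)=x_2$, with standard normal noises and $s=1$. Then $\mu_*=\varepsilon/(1+\varepsilon)$, $h=(\varepsilon^2,0)$ and $q=(2\varepsilon^2,1)$. We show in Section 5 that $M_\circ\le5/2$, while $M_\partial$ is of order $\log(e/\varepsilon)$.

**Remark 3.** If Assumption 2 holds on a larger box with $\theta$ in its interior, the loss can be avoided. Run (1) on the larger box and report $\mathcal P_\Theta[x_i(k)]$ without feeding it back. The reported estimate is feasible, and its normalized error in coordinate $s$ tends to $\eta_i(0)^+$. The largest limiting mean square error is then $M_\circ/2$, which improves on (1) by the factor $2\kappa$.

## 4. Case of equal-neighbour weights

Let $(\mathcal V,E)$ be a connected simple undirected graph with degrees $d_i$, and let $a_{ij}=1/d_i$ for $\{i,j\}\in E$. The resulting digraph has $\mu_i=d_i/(2|E|)$, so it is unbalanced unless the graph is regular.

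For the simple random walk, let $t_{\rm hit}$ be the largest expected hitting time and $t_{\rm cov}$ the largest expected time to visit all vertices. Let $\lambda=\sum_i\mu_ih_i$ be the average sensing rate.

**Theorem 4.1.** *Suppose Assumptions 1–5 hold with these weights, $R_i=\sigma_v^2I$ and $R_{ji}=\sigma_w^2I$. Suppose also that, for some $b\ge1$,*

*(i) $\lambda t_{\rm hit}\le b$,*

*(ii) $\sigma_v^2d_ih_i\le b\sigma_w^2$ for all $i$.*

*Then*

$$
M_\circ\asymp\frac{\sigma_w^2}{|E|}\cdot\frac1\lambda,\qquad M_\partial\asymp\frac{\sigma_w^2}{|E|}\Big(\frac1\lambda+t_{\rm cov}\Big),\qquad \kappa\asymp1+\lambda t_{\rm cov},
$$

*where $\asymp$ denotes equality up to positive factors bounded above and below in terms of $b$ only.*

**Remark 4.** Condition (i) is what we mean by weak sensing. Condition (ii) says that the measurement noise entering an agent is at most $b$ times its link noise, in variance.

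**Example 2.** Take the measurement model of the simulation in [16] with $N$ agents: $f_i(x)=\sin x_i$, $\Theta=[-\pi/4,\pi/4]^N$, $\theta_1=-\pi/4$ and standard normal noises. For $s=1$ on a regular graph, $\lambda=1/(2N)$. Bounded-degree regular expanders and three-dimensional tori have $t_{\rm hit}$ of order $N$ and $t_{\rm cov}$ of order $N\log N$ [13]. On these graphs $M_\circ$ stays bounded, while $M_\partial$ is of order $\log N$.

## 5. Proofs of the results

We use four lemmas. The first two are known.

**Lemma 5.1** ([3]). *Let $F$ be the supremum of a separable, almost surely bounded, centered Gaussian process with variances at most $\sigma^2$, and let $m$ be a median of $F$.*

*(a) $\operatorname{Var}F\le\sigma^2$, and for $r>0$,*

$$
\mathbb P(F>\mathbb EF+r)\le e^{-r^2/(2\sigma^2)},\qquad \mathbb P(F\le m-r)\le\tfrac12e^{-r^2/(2\sigma^2)}.
$$

*(b) (Sudakov–Fernique) $\mathbb EF$ does not decrease if the variances of all increments are increased.*

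*(c) (Sudakov) If $K$ of the variables have pairwise $L^2$ distances at least $\delta$, then $\mathbb EF\ge c_1\delta\sqrt{\log K}$, where $c_1>0$ is absolute.*

**Lemma 5.2** (Ding, Lee and Peres [7]). *Let $r_{ij}$ be the effective resistances of a connected graph $(\mathcal V,E)$. If $g$ is a centered Gaussian vector with $\mathbb E(g_i-g_j)^2=r_{ij}$, then $t_{\rm cov}$ and $|E|(\mathbb E\max_ig_i)^2$ agree up to absolute constant factors.*

The next lemma rests on the classical connection between reflection and optimal stopping. Its lower bound uses a threshold rule, as in prophet inequalities [15]. We write $\mathbf P_i$ and $\mathbf E_i$ for probability and expectation over the walk started at $i$, with $B$ held fixed. The matrix $e^{-tX}$ is entrywise nonnegative. It decays exponentially, since the graph is strongly connected and $h\ne0$; see (7) below.

**Lemma 5.3.** *Let $u=\xi-\eta$. Almost surely $u\ge0$, and for every $r>0$,*

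$$
r\,\mathbf P_i(U>r)\le u_i(0)\le\mathbf E_iU .
$$

**Proof.** We have $du=-Xu\,dt+d\ell$. Hence $u(t)\ge e^{-TX}u(t-T)$, and letting $T\to\infty$ gives $u\ge0$ by stationarity.

Set $u=0$ after the walk is killed, and let

$$
A_t=\sum_j\int_{-t}^0\mathbf 1\{S_{-v}=j\}\,d\ell_j(v).
$$

The function $u$ is continuous and of finite variation, and the walk has generator $-X$. By Dynkin's formula, $u_{S_t}(-t)+A_t$ is a $\mathbf P_i$-martingale. Thus, for every stopping time $\tau$,

$$
u_i(0)=\mathbf E_i\big[u_{S_{\tau\wedge T}}(-(\tau\wedge T))+A_{\tau\wedge T}\big].
$$

First take $\tau=\inf\{t<\zeta:-\eta_{S_t}(-t)>r\}$. Since $u\ge\max(0,-\eta)$ and $A\ge0$, we get $u_i(0)\ge r\mathbf P_i(\tau\le T)$.

Next take $\tau=\inf\{t<\zeta:\xi_{S_t}(-t)=0\}$. Then $A_{\tau\wedge T}=0$, and $u=-\eta$ at the stopping point. Hence $u_i(0)\le\mathbf E_iU+(e^{-TX}u(-T))_i$. Letting $T\to\infty$ proves both bounds. □

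**Lemma 5.4.** *Let $D_j$ be the time between the walk's first arrival at $j$ and its last departure from $j$, with $D_j=0$ if $j$ is not visited. For each $j$ there is $a>0$ such that, for all $i$ and $t\ge0$,*

$$
\mathbf E_iD_j\le\frac1a,\qquad \mathbb E\big(\eta_j(t)-\eta_j(0)\big)^2\le\frac{2N^2}{\mu_j^2}\,at\;\mathbb E\eta_j(0)^2 .
$$

**Proof.** List $j$ first and write

$$
X=\begin{pmatrix}X_{jj}&-\beta^T\\-\gamma&Y\end{pmatrix},\qquad \psi(z)=z+X_{jj}-\beta^T(zI+Y)^{-1}\gamma .
$$

Here $\beta,\gamma\ge0$, and $e^{-tY}\ge0$ decays exponentially. Row $j$ of $(zI+X)^{-1}$ equals $\varphi(z)/\psi(z)$, where

$$
\varphi(z)=\big(1,\ \beta^T(zI+Y)^{-1}\big)
$$

is the Laplace transform of a nonnegative vector measure. We take $a=\mu_j\psi(0)$, which is positive because $1/\psi(0)=(X^{-1})_{jj}$.

*Step 1: the time span.* Let $\mu'$ be $\mu$ without its $j$-th entry. From $X\mathbf 1\ge0$ and $\mu^TX\ge0$ we get $Y^{-1}\gamma\le\mathbf 1$ and $\beta^TY^{-1}\le\mu'^T/\mu_j$. Therefore, for real $\omega$,

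$$
|\psi'(\mathrm i\omega)|\le\psi'(0)=1+\beta^TY^{-2}\gamma\le1/\mu_j. \tag{5}
$$

Let $G=X^{-1}$. The walk started at $l$ visits $j$ with probability $G_{lj}/G_{jj}$. Integrating over $t$ the probability of a visit to $j$ after time $t$ gives

$$
\mathbf E_iD_j\le\mathbf E_jD_j=\sum_l\frac{G_{jl}G_{lj}}{G_{jj}}=\frac{\psi'(0)}{\psi(0)}\le\frac1a .
$$

*Step 2: comparison with a first-order filter.* We claim that

$$
\frac{\mu_j^2}2\le\frac{|a+\mathrm i\omega|^2}{|\psi(\mathrm i\omega)|^2}\le\frac{N^2}2. \tag{6}
$$

By (5), $|\psi(\mathrm i\omega)|\le(a+|\omega|)/\mu_j$, which gives the left inequality.

For the right one we use the standard cycle proof of a sector condition (cf. [12]). The flows $\mu_ia_{il}$ form a circulation. Hence $\operatorname{diag}(\mu)\mathcal L$ is a positive combination of Laplacians of directed cycles of lengths $p\le N$. Such a Laplacian is normal, and its nonzero eigenvalues have the form $1-e^{2\pi\mathrm ik/p}$. Thus the numerical range of $X$ in the $\mu$-weighted inner product lies in the sector $|\arg z|\le\pi/2-\pi/N$.

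The distance from $-\mathrm i\omega$ to this sector is $|\omega|\sin(\pi/N)\ge2|\omega|/N$. Since $1/\psi$ is a diagonal entry of the resolvent, $|\psi(\mathrm i\omega)|\ge2|\omega|/N$. Also, $1/\psi$ is the Laplace transform of a nonnegative function, so $|\psi(\mathrm i\omega)|\ge\psi(0)\ge a$. The ratio in (6) is therefore at most $1+N^2/4\le N^2/2$.

*Step 3: increments.* For a vector function $g$ on $\mathbb R$, put $\|g\|^2=\sum_lq_l\int g_l^2$. Let $p$ and $y$ vanish on $(-\infty,0)$ and have Laplace transforms $\varphi/\psi$ and $\varphi/(z+a)$. Then

$$
\mathbb E\eta_j(0)^2=\|p\|^2,\qquad \mathbb E(\eta_j(t)-\eta_j(0))^2=\|p(\cdot+t)-p\|^2 .
$$

The function $y$ is the convolution of a nonnegative measure with $e^{-at}\mathbf 1_{t\ge0}$. So $y(\cdot+t)\ge e^{-at}y\ge0$, and

$$
\|y(\cdot+t)-y\|^2\le2(1-e^{-at})\|y\|^2\le2at\|y\|^2 .
$$

Plancherel's theorem and (6) now give

$$
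\|p(\cdot+t)-p\|^2\le N^2at\|y\|^2\le2N^2\mu_j^{-2}at\|p\|^2 .\qquad □
$$

**Proof of Proposition 2.1.** Use the inner product $\langle e,e'\rangle_\mu=\sum_i\mu_ie_i^Te_i'$. Since $\mu^T\mathcal L=0$,

$$
\big\langle e,(\mathcal L\otimes I_n+\operatorname{diag}(W_i))e\big\rangle_\mu=\frac12\sum_{i,j}\mu_ia_{ij}\|e_i-e_j\|^2+\sum_i\mu_ie_i^TW_ie_i\ge\alpha\|e\|_\mu^2 \tag{7}
$$

for some $\alpha>0$, because the middle expression vanishes only at $e=0$. Letting $x\to y\in\operatorname{int}\Theta$ in Assumption 2, and then $y\to\theta$, shows that $J_i-W_i$ is positive semidefinite. So the bound (7) also holds for $\mathcal X$.

The one-dimensional Skorokhod map is Lipschitz in the uniform norm. Hence (2) has a unique solution from each admissible initial state. For two solutions with the same noise,

$$
\langle\boldsymbol\xi,d\boldsymbol\ell\rangle_\mu=0,\qquad \langle\boldsymbol\xi-\boldsymbol\xi',d\boldsymbol\ell-d\boldsymbol\ell'\rangle_\mu\le0 .
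$$

By (7), second moments stay bounded and the two solutions approach each other at rate $e^{-\alpha t}$. Starting from $0$ at time $-T$ and letting $T\to\infty$ gives a stationary solution, and its law is unique. The same argument applies to $\boldsymbol\eta$.

Before projection, the error in (1) is $\bar e+c(k)\chi$. Here $\chi$ is conditionally centered with bounded conditional fourth moment, and $\|\bar e\|_\mu^2\le(1-\alpha c(k))\|e(k)\|_\mu^2$ for large $k$, by (7) and Assumption 2. The projection does not increase the error norm.

Put $\hat e(k)=e(k)/\sqrt{c(k)}$. By Assumption 4, $c(k)/c(k+1)=1+o(c(k))$. Together with

$$
\|x+y\|^4\le\|x\|^4+4\|x\|^2\langle x,y\rangle+8\|x\|^2\|y\|^2+3\|y\|^4,
$$

this gives, for large $k$,

$$
\begin{aligned}
\mathbb E\|\hat e(k+1)\|_\mu^2&\le(1-\alpha c(k)/2)\,\mathbb E\|\hat e(k)\|_\mu^2+Cc(k),\\
\mathbb E\|\hat e(k+1)\|_\mu^4&\le(1-\alpha c(k))\,\mathbb E\|\hat e(k)\|_\mu^4+Cc(k)\big(1+\mathbb E\|\hat e(k)\|_\mu^2\big).
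\end{aligned}
$$

So $\hat e(k)$ has bounded fourth moments. Since the Jacobians are bounded and continuous, linearization at $\theta$ yields

$$
\hat e(k+1)=\mathcal P_k\big[\hat e(k)-c(k)\mathcal X\hat e(k)+\sqrt{c(k)}\,\chi^0(k)+\Delta(k)\big]. \tag{8}
$$

Here $\mathcal P_k$ projects onto $((\Theta-\theta)/\sqrt{c(k+1)})^N$, and the $\chi^0(k)$ are independent and centered with covariance $\mathcal Q$. The remainder $\Delta(k)$ is the sum of a term with $L^1$ norm $o(c(k))$ and a martingale difference with second moment $o(c(k))$.

Fix $T$, and consider windows $[k_0,k_1)$ with $k_0\to\infty$ on which the gains sum to $T+o(1)$. The partial sums of $\Delta$ tend to zero uniformly in probability. Those of $\sqrt c\,\chi^0$ converge to $\mathbf B$ by the invariance principle. Along a subsequence, $\hat e(k_0)$ converges in law as well.

Keep these inputs in (8), but replace $\mathcal P_k$ by the projection onto the cone in which the coordinates in $\mathcal S$ are nonnegative. By the Lipschitz property of the Skorokhod map and Gronwall's inequality, the modified recursion converges weakly on the window to a solution of the first equation in (2). Its supremum is therefore tight. The other faces of the scaled box recede to infinity, so the two recursions coincide with probability tending to one.

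Thus every limit law of $\hat e(k)$ is the law at time $T$ of a solution whose initial second moment is bounded independently of $T$. It lies within Wasserstein distance $Ce^{-\alpha T}$ of the stationary law. Since $T$ is arbitrary, the two laws agree. The fourth moment bound gives convergence of the first two moments. □

**Proof of Theorem 3.1.** (i) Since $\xi\ge0$, $d\ell\ge0$ and $e^{-tX}\ge0$, variation of constants gives

$$
\xi_i(0)\ge\Big(\int_{-t}^0e^{vX}dB(v)\Big)_i\qquad\text{for all }t\ge0 .
$$

As a function of $t$, the right side is a Brownian motion with a deterministic time change and total variance $\mathbb E\eta_i(0)^2$. By the reflection principle, its supremum is distributed as $|\eta_i(0)|$.

(ii) Put $\sigma^2=M_\circ$. Taking $t=0$ in the definition of $U$ shows that $\Gamma\ge\sigma^2/2$. By Lemma 5.3 and Jensen's inequality,

$$
\sqrt{M_\partial}\le\sigma+\sqrt\Gamma\le(1+\sqrt2)\sqrt\Gamma, \tag{9}
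$$

which gives the upper bound.

For the lower bound put $\rho=\sqrt{M_\partial}$. Then $\sigma\le\rho$ by (i), and $\mathbb Eu_i(0)=\mathbb E\xi_i(0)\le\rho$. Lemma 5.3 gives

$$
\mathbb P(U>4\rho\mid S_0=i)\le1/4 .
$$

For a time interval $I$, let $m(I)$ be the expectation over $B$ alone of the supremum defining $U$, restricted to $t\in I$. Write $m=m([0,\infty))$. Given the walk, $U$ has mean $m$ and, by Lemma 5.1(a), variance at most $\rho^2$. If $m>6\rho$, Chebyshev's inequality shows that $U>4\rho$ with conditional probability at least $3/4$. Hence

$$
\mathbf P_i(m>6\rho)\le1/3\qquad\text{for all }i .
$$

Let $\tau=\inf\{t:m([0,t))>6\rho\}$, so that $\tau<\infty$ exactly when $m>6\rho$. By monotone convergence $m([0,\tau))\le6\rho$, and therefore $m\le6\rho+m([\tau,\infty))$. Since $\eta$ is stationary, the last term is the functional $m$ of the shifted walk. The strong Markov property and induction give $\mathbf P_i(m>6k\rho)\le3^{-k}$. Consequently,

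$$
\Gamma\le\rho^2+36\rho^2\sum_{k\ge0}(2k+1)3^{-k}=109\rho^2 .\qquad □
$$

This proof applies to (3) with any positive rates $q_i$.

**Proof of Theorem 4.1.** We have $q_i=\sigma_w^2/d_i+\sigma_v^2h_i$, so Condition (ii) gives

$$
\sigma_w^2/d_i\le q_i\le(1+b)\sigma_w^2/d_i .
$$

Both $M_\circ$ and $\Gamma$ are homogeneous of degree one in $q$. They are also nondecreasing in $q$: increasing $q$ adds an independent centered process to $\eta$, and $U^2$ is convex in $\eta$. By Theorem 3.1(ii), it suffices to treat $q_i=2/d_i$.

*Step 1: the stationary laws.* Let $L_0$ be the Laplacian of $(\mathcal V,E)$ with unit weights, and let $K=L_0+\operatorname{diag}(d_ih_i)$. Then $X=\operatorname{diag}(d_i)^{-1}K$. In the variables $\sqrt{d_i}\,\xi_i$, equation (3) is a gradient diffusion with normal reflection in the orthant, and its stationary law is the Gibbs measure. So $\eta(0)$ is distributed as $g\sim\mathcal N(0,K^{-1})$, and $\xi(0)$ as $g$ conditioned on the event $A=\{g\ge0\}$.

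Put $V=1/(2|E|\lambda)$ and $\nu_i=Vd_ih_i$. Then $\nu$ is a probability vector and $K^{-1}\nu=V\mathbf 1$. It follows that

$$
g=Y\mathbf 1+\phi,\qquad Y=\nu^Tg\sim\mathcal N(0,V),
$$

with $Y$ independent of $\phi$ and $\nu^T\phi=0$. Thus $A=\{Y\ge F\}$, where $F=\max_i(-\phi_i)\ge0$.

*Step 2: the field $\phi$.* Let $R=\max_{i,j}r_{ij}$. The commute time identity [13] gives $|E|R\le t_{\rm hit}$, so $R\le2bV$ by Condition (i). Recall that

$$
\mathbb E(\phi_i-\phi_j)^2=\sup_x\frac{(x_i-x_j)^2}{x^TKx},\qquad r_{ij}=\sup_x\frac{(x_i-x_j)^2}{x^TL_0x},
$$

where $x$ ranges over nonconstant vectors. In the second supremum we may assume $\nu^Tx=0$. Then $x_l^2\le R\,x^TL_0x$ for every $l$, and hence $x^TKx\le(1+2b)x^TL_0x$. Therefore

$$
\frac{r_{ij}}{1+2b}\le\mathbb E(\phi_i-\phi_j)^2\le r_{ij}.
$$

Since $\phi_i=\sum_l\nu_l(\phi_i-\phi_l)$, we have $\mathbb E\phi_i^2\le R$. So $V\le M_\circ\le(1+2b)V$.

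Lemmas 5.1(b) and 5.2 give $(\mathbb EF)^2\asymp t_{\rm cov}/|E|$. Let $m$ be a median of $F$. Since $|m-\mathbb EF|\le\sqrt R\le\sqrt{2bV}$, it remains to prove $M_\partial\asymp V+m^2$.

*Step 3: upper bound.* We have $\mathbb P(A)\ge\frac12\mathbb P(Y\ge m)\ge c_2e^{-m^2/V}$ with an absolute $c_2>0$. Applying Jensen's inequality to $\mathbb E\exp(g_i^2/(4\mathbb Eg_i^2))=\sqrt2$ gives

$$
\mathbb E[g_i^2\mid A]\le4\,\mathbb Eg_i^2\,\log\frac{\sqrt2}{\mathbb P(A)}\le C(1+2b)(V+m^2).
$$

*Step 4: lower bound.* Given $A$, the variable $Y$ has density proportional to $\exp(\Psi(y)-y^2/(2V))$ on $y>0$, where $\Psi(y)=\log\mathbb P(F\le y)$. The function $\Psi$ is concave, because $F$ is convex and Gaussian measures are log-concave. For $0<y<m$, Lemma 5.1(a) bounds its right derivative by

$$
\Psi'(y)\ge\frac{\Psi(m)-\Psi(y)}{m-y}\ge\frac{m-y}{2R}.
$$

The density is therefore nondecreasing on $(0,y_0)$, where $y_0=m/(1+4b)$. Hence $\mathbb P(Y\le y_0/2\mid A)\le1/2$, and

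$$
M_\partial\ge\sum_i\nu_i\mathbb E[g_i^2\mid A]\ge\mathbb E[Y^2\mid A]\ge y_0^2/8 .
$$

Together with $M_\partial\ge M_\circ\ge V$, this completes the proof. □

**Proof of Theorem 3.2.** Put $\sigma^2=M_\circ$ and condition on the walk. For each visited agent $j$, take $a$ from Lemma 5.4. Cover the time span of the visits to $j$ by intervals of length $\delta_j=\mu_j^2/(2N^2a)$. Since $N\le1/\mu_*$, the expected total number of intervals is at most

$$
\sum_j\big(1+2N^2\mu_j^{-2}\big)\le3\mu_*^{-5}.
$$

On each interval, the increments of $\eta_j$ have variances no larger than those of a Brownian motion with total variance $\sigma^2$. By Lemma 5.1(b), the expected supremum of $-\eta_j$ there is at most $\sigma$. Lemma 5.1(a) and a union bound give

$$
\mathbb P(U>\sigma+r\mid S_0=i)\le\min\big\{1,\ 3\mu_*^{-5}e^{-r^2/(2\sigma^2)}\big\}.
$$

Integrating, we obtain $\sqrt\Gamma\le\sigma(1+\sqrt y)$, where $y=2+2\log3+10\log(1/\mu_*)$. By (9),

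$$
\kappa\le(2+\sqrt y)^2\le12+\tfrac32y\le20\log(e/\mu_*).
$$

For (a), take the complete graph with equal-neighbour weights, $n=1$, $f_i(x)=x/\sqrt N$ and standard normal noises. Then $\lambda=1/N$, $t_{\rm hit}=N-1$ and $t_{\rm cov}=(N-1)\sum_{k=1}^{N-1}1/k$. Theorem 4.1 with $b=1$ gives the claim.

For (b), use Example 1. The covariance $\Sigma$ of $\eta(0)$ solves $X\Sigma+\Sigma X^T=\operatorname{diag}(2\varepsilon^2,1)$, so

$$
\Sigma_{11}=\frac{3/2+\varepsilon^2}{1+\varepsilon+\varepsilon^2},\qquad \Sigma_{12}=\frac{\Sigma_{11}+\varepsilon/2}{1+\varepsilon^2},\qquad \Sigma_{22}=\Sigma_{12}+\frac12 .
$$

Thus $M_\circ\le5/2$. If $t-t'\ge1$, the noise $B_2$ on $[t-1,t]$ alone gives

$$
\mathbb E(\eta_2(t)-\eta_2(t'))^2\ge\int_0^1e^{-2v}dv>\frac25 .
$$

A sojourn at agent 1 ends with a jump to agent 2 with probability $1/(1+\varepsilon)$. So, with probability at least $1/e$, the walk visits agent 2 at least $\lfloor1/\varepsilon\rfloor$ times. Independently, each visit lasts longer than one time unit with probability $1/e$. For small $\varepsilon$, with probability bounded away from zero, there are therefore at least $1/(4\varepsilon)$ such long visits. Their starting times are at least one unit apart.

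Lemma 5.1(c) now gives $\Gamma\ge c_3\log(1/\varepsilon)$ for small $\varepsilon$, with an absolute $c_3>0$, and Theorem 3.1(ii) proves (b) in that range. For the remaining values of $\varepsilon$, use $\kappa\ge1$. □

## 6. An example with oblique sensors

We now drop Assumption 5 and show that the logarithmic bound fails.

**Proposition 6.1.** *Under Assumptions 1–4, if $a_{ij}=a_{ji}$ for all $i,j$, then*

$$
\mathbb E\|\boldsymbol\xi(0)\|^2\le\frac{\operatorname{tr}\mathcal Q}{\lambda_{\min}(\mathcal Q)}\,\mathbb E\|\boldsymbol\eta(0)\|^2 .
$$

*For every $N\ge2$ there is such a network, with $n=2$, linear sensors and one boundary coordinate, for which the factor above is at most $3N$ and every agent satisfies*

$$
\mathbb E\|\boldsymbol\xi_i(0)\|^2\ge\frac N{1000}\,\mathbb E\|\boldsymbol\eta_i(0)\|^2 .
$$

**Proof.** The matrix $\mathcal X$ is symmetric and positive definite. Itô's formula and stationarity give

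$$
2\,\mathbb E[\boldsymbol\xi^T\mathcal X\boldsymbol\xi]=\operatorname{tr}\mathcal Q,\qquad 2\,\mathbb E\|\boldsymbol\eta\|^2=\operatorname{tr}(\mathcal X^{-1}\mathcal Q)\ge\frac{\lambda_{\min}(\mathcal Q)}{\lambda_{\min}(\mathcal X)}. \tag{10}
$$

The first claim follows.

For the example, take the complete graph with unit weights, $\Theta=[0,1]\times[-1,1]$, $\theta=0$ and standard normal noises. Choose orthonormal $u,v\in\mathbb R^2$ with $u_1=N^{-1/2}$, and let $f_i(x)=(u^Tx,\ \sqrt N\,v^Tx)^T$.

Dividing both $\mathcal X$ and $\mathcal Q$ by $N$ does not change the stationary laws. After this scaling, with $J=uu^T/N+vv^T$,

$$
\mathcal X=(I_N-\mathbf 1\mathbf 1^T/N)\otimes I_2+I_N\otimes J,\qquad Q_i=(1-1/N)I_2+J .
$$

The eigenvalues of $Q_i$ are $1$ and $2-1/N$, so $\operatorname{tr}\mathcal Q\le3N$ and $\lambda_{\min}(\mathcal Q)=1$. Diagonalization gives $\operatorname{tr}(\mathcal X^{-1}\mathcal Q)\le3N$. By symmetry between the agents, $\mathbb E\|\boldsymbol\eta_i\|^2\le3/2$.

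Let $\rho$ be the mean rate of increase of $\boldsymbol\ell_{i,1}$, which is the same for all $i$. Taking expectations in (2) gives $\mathbb E\boldsymbol\xi_i=\rho J^{-1}(1,0)^T$. Hence

$$
u^T\mathbb E\boldsymbol\xi_i=\rho\sqrt N,\qquad \mathbb E\boldsymbol\xi_{i,1}\le2\rho .
$$

Let $y=\boldsymbol\xi_{i,1}$, with drift $\beta=-(\mathcal X\boldsymbol\xi)_{i,1}$. Since $\|\mathcal X\|\le2$, (10) and symmetry give $\mathbb E\beta^2\le3$. Applying Itô's formula to $e^{-6y}$, and then Jensen's inequality, we obtain

$$
\rho=3(Q_i)_{11}\,\mathbb Ee^{-6y}-\mathbb E[\beta e^{-6y}]\ge3e^{-12\rho}-\sqrt3 .
$$

If $\rho\le1/25$, the right side exceeds $0.12$, a contradiction. So $\mathbb E\|\boldsymbol\xi_i\|^2\ge\rho^2N\ge N/625$, which proves the second claim. □

## 7. Conclusions

This paper compares the asymptotic errors of the projected consensus+innovation algorithm with an active and with an inactive box constraint, over a fixed strongly connected digraph and under Assumptions 1–4. For a coordinate that the sensors do not mix with others, the active constraint helps no agent. Its worst-case price is of order $\log(e/\mu_*)$, so balance limits it to order $\log N$, while imbalance can make it arbitrarily large. With equal-neighbour weights, weak sensing and dominant link noise, the price is of order $1+\lambda t_{\rm cov}$. Oblique sensors can raise it to order $N$. Curved constraint sets, time-varying graphs and gains of order $1/k$ are not covered, and the price of projection in these cases remains to be determined.

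## References

[1] D. Bajovic, D. Jakovetic, S. Kar, M. Vukovic, Tackling heavy-tailed noise in distributed estimation: asymptotic performance and tradeoffs, arXiv:2603.20728, 2026.

[2] E. Bolthausen, J.-D. Deuschel, O. Zeitouni, Entropic repulsion of the lattice free field, Commun. Math. Phys. 170 (1995) 417–443.

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

[4] R. Buche, H.J. Kushner, Rate of convergence for constrained stochastic approximation algorithms, SIAM J. Control Optim. 40 (4) (2002) 1011–1041.

[5] D. Davis, D. Drusvyatskiy, L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, Ann. Stat. 52 (4) (2024) 1485–1508.

[6] J.-D. Deuschel, T. Nishikawa, The dynamic of entropic repulsion, Stoch. Process. Appl. 117 (2007) 575–595.

[7] J. Ding, J.R. Lee, Y. Peres, Cover times, blanket times, and majorizing measures, Ann. Math. 175 (2012) 1409–1471.

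[8] J.C. Duchi, F. Ruan, Asymptotic optimality in stochastic optimization, Ann. Stat. 49 (1) (2021) 21–48.

[9] P.A. Ferrari, L.R.G. Fontes, B.M. Niederhauser, M. Vachkovskaia, The serial harness interacting with a wall, Stoch. Process. Appl. 114 (2004) 175–190.

[10] A. Jadbabaie, A. Olshevsky, Scaling laws for consensus protocols subject to noise, IEEE Trans. Autom. Control 64 (4) (2019) 1389–1402.

[11] S. Kar, J.M.F. Moura, K. Ramanan, Distributed parameter estimation in sensor networks: nonlinear observation models and imperfect communication, IEEE Trans. Inf. Theory 58 (6) (2012) 3575–3605.

[12] T. Komorowski, C. Landim, S. Olla, Fluctuations in Markov Processes, Springer, 2012.

[13] D.A. Levin, Y. Peres, Markov Chains and Mixing Times, second edition, American Mathematical Society, 2017.

[14] A.K. Sahu, S. Kar, J.M.F. Moura, H.V. Poor, Distributed constrained recursive nonlinear least-squares estimation: algorithms and asymptotics, IEEE Trans. Signal Inf. Process. Netw. 2 (4) (2016) 426–441.

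[15] E. Samuel-Cahn, Comparison of threshold stop rules and maximum for independent nonnegative random variables, Ann. Probab. 12 (1984) 1213–1216.

[16] J. Wang, B.-Z. Guo, A new approach to decentralized constrained nonlinear estimation over noisy communication links, J. Math. Anal. Appl. 530 (2024) 127633.
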